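# Planning with Sparse Stochasticity in Time Almost Linear in the Smallest Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

Up to ties, A* with a consistent heuristic runs in time nearly linear in the number of states that any optimal planner must examine. We prove a guarantee of this kind for stochastic shortest path problems with sparse stochasticity. The MDP is given implicitly, with branching at most $b$, a consistent lower bound on its values, and an upper bound. Weaken the lower bound by an $\varepsilon$ fraction of the gap between the two, and let $N$ be the fewest states at which it must then be corrected to certify the optimal cost.

Suppose we know that some optimal policy takes at most $d$ stochastic actions in expectation from every state it reaches. Our deterministic planner finds an $\eta$-optimal policy, which may stop short of the goal with probability $\eta$. It makes $O(N/\varepsilon)$ expansions. Its running time is $N\cdot\mathrm{poly}(b,d,1/\varepsilon)$, times a factor subpolynomial in $N$, $1/\eta$ and the numerical range of the data.

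If the bound $d$ holds on every trajectory and all transition probabilities are at least $p$, then $\varepsilon$ can be made inverse polynomial in the numerical range, with overhead $p^{-d}\,\mathrm{poly}(b,d)$ in place of $\mathrm{poly}(b,d,1/\varepsilon)$. A factor $1/\varepsilon$ is necessary in the first result, and for $p=1/2$ a factor $2^d$ is necessary in the second.

---

A* is fast for two reasons. Apart from ties, it expands only states that every optimal planner must expand [8]. It also spends almost no time deciding what to expand next.

Likhachev, Gordon and Thrun [14] observed that many uncertain planning problems consist of long deterministic stretches separated by a few sensing actions. Their algorithm, MCP, applies A* to the stretches and dynamic programming to the rest. They proved it correct and found it fast in experiments. Their work raises the question of whether sparse stochasticity permits a running time guarantee like that of A*.

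The question is easy for an explicit MDP, where one backward run of Dijkstra's algorithm per stochastic event suffices. In an implicit MDP, however, the next state worth expanding depends on the best policy found so far, and each expansion can change that policy. LAO* [11] responds by repeating dynamic programming, RTDP [1] by retracing trajectories, and MCP by searching again from an outcome state. All three can cross the same deterministic stretch many times. If $k$ relevant outcomes feed one corridor of length $k$, for example, separate searches spend $k^2$ steps on about $2k$ states.

In this paper we give a planner that avoids this repetition. Under the assumptions in the abstract, its total running time is almost linear in the size of the smallest certificate of optimality. The number of states does not enter the bound. The lengths of the deterministic stretches, the size of the heuristic error and the accuracy $\eta$ contribute only a subpolynomial factor beyond the certificate size. We know of no published planner with such a bound.

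The planner does not compute paths between outcome states. It maintains a single flow, shared by all of them. A stochastic action takes in flow in small batches, at a price equal to the expected value estimate of its outcomes, and must then deliver each batch to those outcomes. A delivery that cannot be routed proves that an estimate is too low. A frontier state is expanded once it has absorbed enough flow. One potential function pays for all the routing.

Several ingredients come from earlier work.

- Weighting frontier states by probability times gap is the rule of bounded RTDP [16] and AEMS [17].
- Charging for queries gradually follows Charikar et al. [5].
- Budgeted threshold searches appear in [12], counting stochastic events in the state in [9], and rising offers in the auction algorithm [2].
- Our routing lemma adapts the interior point method of [7, 3] and uses the data structure of [6] as a black box. Liu [15] used that structure for incremental shortest paths.

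Earlier instance-dependent bounds for MDP planning [4, 10] count near-optimal nodes of a discounted lookahead tree. Our contribution is the search procedure, and the proof that its running time is governed by the smallest certificate.

## 1 The Planning Problem

An MDP has finitely many states, including a start $s_{\rm start}$ and a different goal $s_{\rm goal}$. An action $a$ at $s$ has a cost $c(s,a)>0$ and a distribution over outcomes $s'$. It is *stochastic* if it has more than one outcome. We discard deterministic self-loops. The least expected cost of reaching the goal, $v^*(s)$, is finite at every state, and we write $v^*_0=v^*(s_{\rm start})$.

A function $v$ is *consistent* if $v(s_{\rm goal})=0$ and every action satisfies the Bellman inequality $v(s)\le c(s,a)+E\,v(s')$. Consistent functions are at most $v^*$.

We have a consistent heuristic $h\ge0$ and an upper bound $u\ge v^*$, with $u(s_{\rm goal})=0$. Their *gap* is $w=u-h$. *Expanding* a state reveals its actions, costs, outcomes and probabilities, and the values of $h$ and $u$ at the outcomes. A state has at most $b$ action-outcome pairs. A state is *generated* if it is the start or an outcome at an expanded state. Only generated states can be expanded. A *tip* is a generated, unexpanded state other than the goal.

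Let $\Lambda\ge2$ be a known number such that all costs, all nonzero probabilities, and $u$ and $w$ off the goal lie in $[1/\Lambda,\Lambda]$. The target accuracy is $\eta\in[1/\Lambda,1]$. Arithmetic operations and the listing of one outcome take unit time.

The MDP is **$d$-sparse** if some optimal stationary policy takes at most $d$ stochastic actions in expectation from every state it can reach. It is **strictly $d$-sparse** if some optimal policy takes at most $d$ on every trajectory. Here $d\ge1$ is an integer, and other policies are unrestricted. The robot-helicopter problem of [14] with perfect sensors is strictly $d$-sparse, with $d$ the number of unknown places.

**Definition.** A *certificate* is a consistent function $v$ with $v(s_{\rm start})=v_0^*$. For $0\le\varepsilon\le1$, let $N(\varepsilon)$ be the minimum over certificates of the size of
$$C=\{s\ne s_{\rm goal}:\ v(s)>h(s)-\varepsilon w(s)\}.$$

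In a deterministic problem, let $g^*$ be distance from the start. Then $N(\varepsilon)$ counts the non-goal states with $g^*+h-\varepsilon w<v_0^*$, so $N(0)$ counts the states that A* must expand. The argument of Dechter and Pearl [8] gives $N(\varepsilon)$ the same meaning in general.

**Proposition 1** *Consider a planner that returns $v_0^*$ on every MDP when given a consistent heuristic and an upper bound. Give it $u$ and a consistent $h'$ with $0<h'\le h-\varepsilon w$ off the goal. Then it expands at least $N(\varepsilon)$ states.*

*Proof.* At every non-goal state $s$ that it does not expand, replace the actions by one action to the goal with cost $h'(s)$. Let $v$ be the new optimal value. Then $h'$ remains consistent and $h'\le v\le v^*\le u$. The new instance is therefore valid and produces the same run, so $v(s_{\rm start})=v_0^*$.

The function $v$ satisfies the original Bellman inequalities at expanded states. Elsewhere, $v=h'\le c+Eh'\le c+Ev$. So $v$ is a certificate, and its set $C$ contains only expanded states. ∎

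For example, if $u=2h$ and $\varepsilon<1$, then $N(\varepsilon)$ is a lower bound for every exact planner with heuristic $(1-\varepsilon)h$.

## 2 The Algorithm

The algorithm has two levels. The main loop keeps lower and upper bounds on the value of the start, and a threshold $\theta$. It repeatedly calls a search, which tries to raise the lower bound by about $\theta$. The bounds are recomputed only between searches.

### 2.1 Bounding the Value of the Start

Fix an integer $D\ge1$. The *layered MDP* has states $x=(s,i)$ for $0\le i\le D$. Deterministic actions stay in their layer. Stochastic actions lead to the next layer and are unavailable in layer $D$. Every non-goal state gains a deterministic *stop* action, which goes to the goal at cost $\bar u(s)=u(s)+w(s)$. Let $x_0=(s_{\rm start},0)$, and let $V$ be the optimal value function.

Let $S$ be the set of expanded states. Define $L_S$ as the optimal layered value when non-goal states outside $S$ are terminal with cost $h$. Define $U_S$ likewise with cost $\bar u$. Since $h$ is consistent, $L_S\ge h$, and hence $L_S$ is consistent on the whole layered MDP. It follows that
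$$h\le L_S\le V\le U_S\le\bar u\le2\Lambda .$$
As $S$ grows, $L_S$ increases and $U_S$ decreases. Each is computed by $D+1$ runs of Dijkstra's algorithm, from the last layer to the first.

The procedure $\mathrm{Search}(\theta,Z)$ takes a threshold $\theta\le\Lambda$ and a budget $Z>0$. It also uses a size limit $n$, a precision $\beta\le1/20$, and weights $\rho(s)\in[1/\Lambda,\Lambda]$. Let $X\ge\Lambda$ be a number such that $n,b,D,1/\beta,1/\theta,Z,1/Z$ are all $X^{O(1)}$.

The search enlarges the expanded set from $S_0$ to $S$, with $|S|\le n$. It gives each generated non-goal state $s\notin S_0$ a *credit* $\alpha(s)\in[0,2]$, which is at least 1 if the search expands $s$. It returns RAISED, FILLED or CUT. It returns CUT only if $|S|=n$ and some state outside $S$ has credit at least 1. Writing $L=L_{S_0}(x_0)$, we require three properties.

**Property 1.** If the search returns RAISED, then $L_S(x_0)\ge L+(1-2\beta)\theta$.

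**Property 2.** There is a number $0\le T\le2Z/\theta$, with $T\ge Z/\theta$ if the search returns FILLED, for which the following holds. Let $v$ be a function on generated layered states that vanishes at the goal and satisfies the layered Bellman inequalities at the states of $S$. Suppose $v(s,i)\le h(s)+\kappa(s)\rho(s)$ for generated non-goal $s\notin S_0$, and $|v|,|\kappa|\le X^3$. Then
$$T\big(v(x_0)-L-(1+\beta)\theta\big)\le3\beta Z+\sum_s\Big(2\kappa^+(s)-\tfrac12\kappa^-(s)\Big)\alpha(s),\tag{1}$$
where $\kappa^+$ and $\kappa^-$ are the positive and negative parts of $\kappa$.

**Property 3.** The search takes time $nbD^4\beta^{-4}X^{o(1)}$.

For the main loop, let $J$ be the least positive integer with $2^J\ge4000J\Lambda^3/\varepsilon$. Set
$$K=\frac{1000J}{\varepsilon},\qquad \beta=\frac1K,\qquad D=2d\lceil J+\log_2K\rceil,\qquad Z=\frac{\varepsilon n}{200J},\qquad \rho=w .$$
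The planner runs Attempt($n$) for $n=1,2,4,\dots$ until one attempt succeeds.

```
Attempt(n)
01 S = ∅; θ = Λ; set all accumulated credits to 0;
02 while fewer than J searches have returned FILLED
03   run Search(θ, Z) and add its credits to the accumulated credits;
04   if the total accumulated credit exceeds n, return failure;
05   expand every tip whose accumulated credit is at least 1;
06   if the search returned FILLED, set θ = θ/2;
07 return U_S(x0) and a policy that attains it;
```
Figure 1: Main loop

### 2.2 Searching by Routing Flow

The search uses a *router*. This structure keeps a flow $z$ on a directed graph with at most $m$ nodes, into which at most $m$ edges are inserted. Each edge has a cost $c_e$, possibly negative, and a *quota* $q_e>0$. An edge is *open* when inserted and may later *close*, after which its flow is fixed. The operation Step either changes the flow and lists the edges that closed, or reports that it is *stuck*.

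**Lemma 1** *Let $m,Z,\sigma,\omega$ and $\gamma\le1$ be positive parameters. Suppose that these, the quotas, the reciprocals of both, and all $|c_e|$ are at most a known $Y\ge2$. There is a deterministic router with the following guarantees.*

*(a) Always $0<z_e\le(1+\gamma)q_e$, and closed edges have $z_e\ge q_e$.*

*(b) The sum over nodes of $|\text{inflow}-\text{outflow}|$ is at most $\omega$, and $\sum_ec_ez_e\le\sigma$.*

*(c) When Step is stuck, every directed cycle of open edges has positive cost.*

*(d) If $\sum_e c_ez_e$ never falls below $-2Z$, the total time is $\big(m(1+Z/\sigma)/\gamma+\text{number of stuck calls}\big)Y^{o(1)}$. This includes reading the final flow.*

The search uses $\sigma=\beta Z$, $\gamma=\beta/(8D)$, and $\omega=X^{-c_0}$ for a sufficiently large constant $c_0$. It also sets
$$F=\Big\lceil\log_{1+\gamma}\frac{6\Lambda}{\beta\theta}\Big\rceil,\qquad \xi=\frac{\gamma}{F+1},\qquad Q=\frac{4Z}\theta+3\Lambda Z+3 .$$

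Write $L_0=L_{S_0}$. A layered action $a$ at $x$ has *reduced cost*
$$\bar c_a=c(x,a)+E\,L_0(x')-L_0(x)\in[0,3\Lambda].$$

Let $j$ be a stochastic action at a layered state. It keeps a *volume* $B_j$, initially $\omega$. Each of its non-goal outcomes $o$ has a layered state $x_o$, a probability $p_o$, and an *offer* $y_o$, initially $\beta\theta$. Sums over $o$ omit the goal.

The network has a *hub*, which is identified with every copy of the goal. It has a node for every other generated layered state, and a *collector* for each generated non-goal $s\notin S_0$. Its edges are as follows.

| Edge | From → to | Cost | Quota |
|---|---|---|---|
| start | hub → $x_0$ | $-\theta$ | $Z/\theta$ |
| deterministic action $a$ at an expanded state (including stop) | as in the layered MDP | $\bar c_a$ | $Q$ |
| collector edge | $(s,i)$ → collector of $s$ | 0 | $Q$ |
| tip edge | collector of $s$ → hub | 0 | $1/\rho(s)$ |
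| intake for $j$ at an expanded state $x$ | $x$ → hub | $\bar c_j+(1+\gamma)\sum_op_oy_o$ | $\xi B_j$ |
| delivery for $o$, after an intake of quota $q$ closes | hub → $x_o$ | $-y_o$ | $p_oq$ |

Costs and quotas are fixed when an edge is inserted. Each stochastic action starts with one intake. On return, $T$ is the flow on the start edge, and $\alpha(s)$ is $\rho(s)$ times the flow on the tip edge of $s$.

```
Search(θ, Z)
01 compute L0 and insert the network for S0 into a new router;
02 loop
03   Step();
04   for each intake that closed, say for j with quota q
05     B_j = B_j + q; insert a pending delivery for each outcome of j;
06   deliveries that closed are no longer pending;
07   if Step was stuck
08     if no delivery is pending, return RAISED;
09     take a pending delivery, say for o, whose head has the highest layer;
10     declare it failed (it stays open but is not pending); y_o = (1+γ) y_o;
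11   give a new intake to each j with no open intake and no pending delivery;
12   for each tip edge that closed, say for s
13     if |S| = n, return CUT;
14     expand s; insert the edges for s and for newly generated states;
15   if the start edge has closed, return FILLED;
```
Figure 2: The search

### 2.3 Theoretical Properties of the Algorithm

The first theorem concerns the search. It needs no sparsity assumption.

**Theorem 1** *The search terminates, assigns credits as specified in section 2.1, and satisfies Properties 1–3.*

Given these properties, the main loop has the following guarantee.

**Theorem 2** *Suppose the MDP is $d$-sparse. Given $b,d,\Lambda,\eta$ and $\varepsilon\in(0,1]$, the planner returns a number in $[v_0^*,v_0^*+\eta]$ and a policy. The policy reaches the goal with probability at least $1-\eta$ and otherwise stops. Its expected cost, with $u(s)$ charged for stopping at $s$, is at most $v_0^*+\eta$. With $N=N(\varepsilon)$, the planner makes at most $120N/\varepsilon$ expansions and runs in time*
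$$N\,b\,d^4\,\varepsilon^{-6}\cdot(Nbd\Lambda/\varepsilon)^{o(1)} .$$

In particular, the time is $N^{1+o(1)}$ when $b,d,1/\varepsilon$ are $N^{o(1)}$ and $\Lambda$ is polynomial in $N$. A different main loop around the same search makes the weakening of the heuristic negligible.

**Theorem 3** *Suppose the MDP is strictly $d$-sparse and its nonzero probabilities are at least $p$. Let $N=N(1/\Lambda)$. Given $b,d,p,\Lambda,\eta$, a deterministic planner returns a number in $[v_0^*,v_0^*+\eta]$ and a policy that always reaches the goal, at expected cost at most $v_0^*+\eta$. It makes $O(Np^{-d}\log(\Lambda p^{-d}))$ expansions and runs in time*
$$N\,p^{-d}\,b\,d^4\cdot(Nbd\Lambda p^{-d})^{o(1)} .$$

Here $\Lambda$ may be enlarged freely, at subpolynomial cost. In a deterministic problem with integer data and $\Lambda>\max w$, the number $N(1/\Lambda)$ counts exactly the non-goal states with $g^*+h\le v_0^*$. Thus the slack plays the role that tie-breaking plays for A*.

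## 3 Proofs

### 3.1 The Router

We use the min-ratio cycle solver of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [6, Definition 3.7 and Theorem 3.8]. It is restated in [15, Definition 2.1 and Theorem 4], and [13] gives a simpler construction. We set its step size and its reporting tolerance to a common value $\tau$.

**Fact [6].** *For graphs whose size and numerical data are polynomially bounded in $Y$, there are $k=Y^{o(1)}$ and a deterministic structure as follows. Edges have lengths $\ell_e>0$ and gradients $g_e$. The structure maintains a circulation $f$, whose entries may have either sign. Edges can be inserted with flow zero. A call to ApplyCycle does one of two things.*

1. *It adds to $f$ a circulation $\Delta$ with $\sum_e\ell_e|\Delta_e|\le\tau$ and $g\cdot\Delta\le-\tau/k$, and reports some edges with their flows. Afterwards every $f_e$ is within $\tau/\ell_e$ of its last reported value (initially zero). The lengths and gradients of reported edges may then be changed.*
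2. *It certifies that no nonzero circulation has $g\cdot\Delta\le-\sum_e\ell_e|\Delta_e|$.*

*With $m$ nodes and edges, $t$ calls and a final reading of $f$ take time $(m+t)Y^{o(1)}$.*

**Proof of Lemma 1.** Put
$$\chi=\frac1{4Y^3},\qquad H=1+\ln\frac{2Y}\chi,\qquad \mu=\frac{\sigma}{2mH},\qquad \tau=\frac{\min(\gamma,1/k)}{20}.$$
An open edge has flow $z_e=\chi+f_e$. Define
$$\psi(z)=\frac\chi z-1-\ln\frac z\chi,\qquad \ell(z)=-\psi'(z)=\frac\chi{z^2}+\frac1z,\qquad \Phi=\sum_e\Big(\frac{c_e(z_e-\chi)}{\mu}+\psi(z_e)\Big).$$
Inserting an edge leaves $\Phi$ unchanged.

Let $\tilde z_e$ be the last reported flow of an open edge, initially $\chi$. Give the edge length $\ell_e=\ell(\tilde z_e)$ and gradient $g_e=c_e/\mu-\ell_e$. When a reported flow is at least $q_e$, close the edge: fix $z_e$, set $g_e=0$, and give it a very large length, chosen below. Step calls ApplyCycle and is stuck in case 2.

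Throughout a step, an open edge satisfies $|z_e-\tilde z_e|\le2\tau/\ell_e\le2\tau\tilde z_e$. Since $\tilde z_e<q_e$, this proves (a). It also gives $|\ell(z_e)-\ell_e|\le5\tau\ell_e$, so $\partial\Phi/\partial z_e$ stays within $5\tau\ell_e$ of $g_e$. The step therefore changes $\Phi$ by at most
$$-\tau/k+5\tau^2\le-\tau/(2k).$$

Thus $\Phi\le0$ always. By (a), $\psi(z_e)\ge\chi/z_e-H$. Hence $\sum_e c_e(z_e-\chi)\le\mu mH=\sigma/2$. Since $\sum_e|c_e|\chi\le\sigma/2$, the total cost is at most $\sigma$.

The linear part of $\Phi$ is polynomially bounded in absolute value. So every $\chi/z_e$ is polynomially bounded, as the Fact requires, and the number of successful steps has a polynomial bound $t_{\max}$. Give closed edges length $t_{\max}/\chi$. Then $f$ changes on closed edges by at most $\chi$ in total. As $f$ is a circulation, the imbalance of $z$ is at most $2m\chi+2\chi\le\omega$. This proves (b).

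The indicator $\Delta$ of an open directed cycle of nonpositive cost has $g\cdot\Delta\le-\sum_e\ell_e|\Delta_e|$. This proves (c).

Finally, under the hypothesis of (d), $\Phi\ge-(2Z+\sigma/2)/\mu-mH$. The number of successful steps is then $O(mH(1+Z/\sigma)k/\tau)$, which proves (d). ∎

### 3.2 The Search

**Proof of Theorem 1.** The claims about credits and about the size of $T$ follow from Lemma 1(a). We use throughout that $(1+\gamma)^{2D}\le e^{4\gamma D}\le1+\beta$.

*Step 1: costs and flows.* A closed intake of quota $q$ costs at least $(1+\gamma)q\sum_op_oy_o$ beyond its reduced cost. Its deliveries use the same offers, because the offers of $j$ do not change while $j$ has an open intake. By Lemma 1(a), those deliveries earn at most that amount.

Let $R$ be the total reduced cost of the flow on deterministic action edges and intakes. The network cost is then at least $R-\theta T\ge-2Z$. So Lemma 1(d) applies, and Lemma 1(b) gives
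$$R\le\theta T+\beta Z\le3Z.\tag{2}$$

Let $I_i$ be the flow entering layer $i$ from the hub. Then $I_0=T$ and $I_{i+1}\le(1+\gamma)(I_i+\omega)$, so $I_i\le4Z/\theta+1$. The flow within a layer decomposes into paths of total value at most $I_i+\omega$, and cycles. The reduced cost of a cycle equals its true cost, which is at least $1/\Lambda$. By (2), the cycles have total value at most $3\Lambda Z$. Hence edges of quota $Q$ never close, and $B_j\le Q$.

*Step 2: offers.* Let $r=L_S-L_0$ for the current $S$. This function lies in $[0,2\Lambda]$, vanishes at tips and at the goal, and never decreases. We claim that whenever $x_o$ lies in layer $i$,
$$y_o\le(1+\gamma)^{2(D-i)+1}\big(r(x_o)+\beta\theta\big).\tag{3}$$
This holds initially. Suppose Step is stuck and no delivery into a layer above $i$ is pending. Then every stochastic action in layer $i$ has an open intake, and every tip has an open tip edge.

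From a generated state $x$ in layer $i$, follow an optimal policy for $L_S$ until it reaches the goal, reaches a tip, or chooses a stochastic action $j$. This gives an open path to the hub. Its reduced costs, plus $\sum_op_or(x_o)$ in the last case, add up to $r(x)$. By (3) for layer $i+1$, its network cost is at most
$$(1+\gamma)^{2(D-i)}\big(r(x)+\beta\theta\big).\tag{4}$$

The delivery chosen on line 09 completes such a path to a cycle. By Lemma 1(c), its offer is less than (4). Line 10 therefore preserves (3).

If no delivery is pending, apply the same argument to the start edge. It gives $\theta<(1+\beta)(r(x_0)+\beta\theta)$, which implies Property 1.

By (3), offers never exceed $6\Lambda$. So at most $F$ deliveries fail for each outcome.

*Step 3: time.* Each closed intake multiplies $B_j$ by $1+\xi$. An action therefore has $O(\xi^{-1}\log(Q/\omega))=\gamma^{-2}(\log X)^{O(1)}$ intakes, and each of its outcomes has at most as many deliveries. We may take
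$$m=nbD\gamma^{-2}(\log X)^{O(1)},\qquad Y=X^{O(1)}.$$
Every stuck call but the last fails a delivery, so there are at most $m+1$ stuck calls. Lemma 1(d) bounds the time by $m\beta^{-1}\gamma^{-1}X^{o(1)}$. The other work is nearly linear in $m$. This proves termination and Property 3.

*Step 4: proportions.* At termination, let $\hat z_j$ be $\omega$ plus the flow on all intakes of $j$. Let $\hat z_o$ be $p_o\omega$ plus the flow on all deliveries for $o$. Lemma 1(a) gives
$$B_j\le\hat z_j\le(1+\gamma)^2B_j.$$
The deliveries for $o$ have quotas summing to $p_o(B_j-\omega)$. At most $F+1$ of them are open, and each has quota at most $p_o\xi B_j$. Thus $(1-\gamma)p_oB_j\le\hat z_o\le(1+\gamma)p_oB_j$, and
$$e^{-4\gamma}p_o\le\hat z_o/\hat z_j\le e^{4\gamma}p_o.\tag{5}$$

*Step 5: the inequality.* The *options* of a generated non-goal layered state $x$ are its actions, if it is expanded, and its collector edge, if it has one. Each option $a$ has a positive flow $z_a$, where we use $\hat z_j$ for a stochastic action $j$.

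Let $\mathrm{out}(x)$ be the total flow of these options. Let $\mathrm{in}(x)$ be the flow on deterministic edges into $x$, plus $\sum_{o:x_o=x}\hat z_o$, plus $T$ if $x=x_0$. By Lemma 1(b), $\sum_x|\mathrm{in}(x)-\mathrm{out}(x)|\le3m\omega$. Put
$$t(x)=\max(\mathrm{in}(x),\mathrm{out}(x)),\qquad \pi_a=\frac{z_a}{t(x)},\qquad \iota(x)=T\,\mathbf 1[x=x_0]+(\mathrm{out}(x)-\mathrm{in}(x))^+ .$$

Define a matrix $A$ on these states. A deterministic action $a$ from $x$ to $x'$ adds $\pi_a$ to $A(x,x')$. An outcome $o$ of an action $j$ at $x$ adds $\pi_j\hat z_o/\hat z_j$ to $A(x,x_o)$. Then $t=\iota+tA$ as row vectors.

The matrix is block triangular by layers. Its diagonal blocks have row sums below 1, because every state has a stop or collector edge with positive flow. Hence $t=\iota\sum_{l\ge0}A^l$.

Form $A'$ by replacing each $\hat z_o/\hat z_j$ with $p_o$, and let $t'=\iota\sum_{l\ge0} A'^l$. A walk makes at most $D$ stochastic moves, so (5) gives
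$$t/(1+\beta)\le t'\le(1+\beta)t.\tag{6}$$

Now take $v$ and $\kappa$ as in Property 2, and set $\varphi=v-L_0$. For an action $a$ at $x$, we have $\varphi(x)\le\bar c_a+E\varphi(x')$. For a collector edge at $x=(s,i)$, we have $\varphi(x)\le\kappa(s)\rho(s)$, since $L_0(x)=h(s)$. Write $c^\circ_a$ for $\bar c_a$ or $\kappa(s)\rho(s)$ respectively. Averaging over the options gives
$$\varphi(x)-(A'\varphi)(x)\le\sum_{a\text{ at }x}\pi_ac^\circ_a+|\varphi(x)|\,\frac{(\mathrm{in}(x)-\mathrm{out}(x))^+}{t(x)} .$$

Multiply by $t'(x)$ and sum over $x$. The left side becomes $\iota\cdot\varphi$. By (6), each weight $t'(x)\pi_a$ is within a factor $1+\beta$ of $z_a$. By Lemma 1(b), the flows into the collectors differ from those on the tip edges by at most $\omega$ in total. Therefore
$$T\varphi(x_0)\le(1+\beta)R+\sum_s\Big(2\kappa^+(s)-\tfrac12\kappa^-(s)\Big)\alpha(s)+O(m\omega X^4).$$
For large $c_0$ the last term is at most $\beta Z$. Substituting (2) proves (1). ∎

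### 3.3 The Main Loop

**Proof of Theorem 2.** In Attempt($n$), take $X=nbd\Lambda/\varepsilon$. The smallest threshold used is $\theta_{\min}=\Lambda2^{1-J}$, and $K\theta_{\min}\le\eta/(2\Lambda)$.

*The layers suffice.* By Markov's inequality, the sparse optimal policy takes $2d$ further stochastic actions with probability at most $1/2$ from any state it reaches. It therefore takes more than $D$ with probability at most $2^{-J}/K$. Following it, and stopping when the layers run out, shows that
$$v_0^*\le V(x_0)\le v_0^*+\beta\theta_{\min}.\tag{7}$$

*Progress.* Every expanded state has accumulated credit at least 1. So $|S|\le n$ throughout, and CUT causes failure on line 04. We show that $U_S(x_0)-L_S(x_0)\le2K\theta$ before each search. This holds initially, since $\bar u-h\le2\Lambda$, and enlarging $S$ preserves it.

Suppose a search returns FILLED and line 04 does not fail. Apply (1) with $v=U_S$ and $\kappa=2$. Since $T\ge Z/\theta$ and the credits total at most $n$,
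$$U_S(x_0)-L\le\theta\,(1+4\beta+4n/Z)\le K\theta.$$
The invariant therefore survives halving $\theta$.

By Property 1, a search that returns RAISED increases $L_S(x_0)$ by at least $\theta/2$. An attempt thus contains at most $4KJ$ such searches, and at most $J$ others.

*Output.* On success, the final gap is at most $K\theta_{\min}$. With (7), this gives $v_0^*\le U_S(x_0)\le v_0^*+\eta/\Lambda$. Stopping at $s$ costs at least $v^*(s)+1/\Lambda$ in the layered MDP. So the returned policy stops with probability at most $\eta$, and it has the stated cost.

*Success.* Let $v$ be a certificate whose set $C$ has size $N$. Replacing $v$ by $\max(v,-\Lambda)$ preserves consistency and $C$. Copy $v$ to every layer. Since $v\le v^*\le u$, it also satisfies the inequalities for stop actions. Apply (1) with $\kappa=1$ on $C$ and $\kappa=-\varepsilon$ elsewhere:
$$\frac\varepsilon2\sum_{s\notin C}\alpha(s)\le2\sum_{s\in C}\alpha(s)+\Big[3\beta Z+T\big((1+\beta)\theta+L-v_0^*\big)\Big].$$

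In every search, (7) gives $L-v_0^*\le\beta\theta$, so the bracket is at most $3Z$. In a search that returns RAISED, Property 1 and (7) give $L-v_0^*\le-(1-3\beta)\theta$, so the bracket is at most $11\beta Z$. Over an attempt, the brackets total at most $3JZ+44JZ=47JZ$.

No state accumulates more than 3 credits. It has less than 1 before any search in which it gains credit, and it gains at most 2. The total credit is therefore at most
$$3N+\frac2\varepsilon(6N+47JZ)\le\frac{15N}\varepsilon+\frac n2 .$$
The attempt succeeds whenever $n\ge30N/\varepsilon$.

The limits $n$ over all attempts sum to at most $120N/\varepsilon$. Multiplying Property 3 by $(4K+1)J$ searches and summing over the attempts gives the time bound. ∎

**Proof of Theorem 3.** Take $D=d$, so that $V(x_0)=v_0^*$. Set $\beta=1/20$ and $\rho=1$. Let $J$ be least such that $\theta_{\min}=\Lambda2^{1-J}\le p^d/(4\Lambda^2)$.

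For $\nu=1,2,4,\dots$, make the following attempt with $n=45J\nu$ and $X=nbd\Lambda p^{-d}$.

1. Start from $S=\emptyset$.
2. For each $\theta=\Lambda,\Lambda/2,\dots,\theta_{\min}$, repeat $\mathrm{Search}(\theta,\nu\theta)$ until it returns FILLED. Abandon the attempt if five searches at one threshold return RAISED.
3. Accept if $U_S(x_0)-L_S(x_0)\le2\theta_{\min}$, and return $U_S(x_0)$ and a deterministic stationary layered policy attaining it.

Apply (1) with $v=L_0-\theta$ off the goal and $\kappa=-\theta$. This gives $\sum_s\alpha(s)\le(8+10\beta)\nu\le9\nu$ in each search. An attempt has at most $5J$ searches, so CUT never occurs.

A deterministic stationary layered policy reaches each state with probability zero or at least $p^d$. An accepted policy has cost at most $v_0^*+2\theta_{\min}\le v_0^*+\eta$. It stops with probability at most $2\Lambda\theta_{\min}<p^d$, so it never stops.

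It remains to show acceptance when $\nu\ge16Np^{-d}$. Fix a certificate with $|C|=N$, and consider a search that returns FILLED. Let $\kappa=2\theta p^{-d}$ on $C$ and $\kappa=0$ elsewhere.

Form an MDP on the generated layered states. States of $S$ keep their actions, and each non-goal $s\notin S_0$ gets an *exit* of cost $h(s)+\kappa(s)$. Let $v$ be its optimal value and $\pi$ a deterministic optimal policy. By (1),
$$v(x_0)-L\le\theta\,(1+4\beta+8Np^{-d}/\nu)<2\theta .$$

Without the surcharges $\kappa$, the policy $\pi$ would cost at least $L$, because $L_0$ is consistent and equals $h$ at the exits. An exit in $C$ would add at least $p^d\cdot2\theta p^{-d}=2\theta$. So $\pi$ never exits in $C$.

Outside $C$, the certificate is at most $h-\Lambda^{-2}$ at non-goal states. Summing its Bellman inequalities along $\pi$ gives
$$v_0^*+\Lambda^{-2}\Pr(\pi\text{ exits})\le v(x_0)<L+2\theta.\tag{8}$$

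After $\theta$ is halved, (8) says that $v_0^*-L_S(x_0)<4\theta$. This also holds at the first threshold. Each search that returns RAISED gains at least $0.9\theta$, so five cannot occur.

At $\theta_{\min}$, inequality (8) and $L\le v_0^*$ give $\Pr(\pi\text{ exits})<p^d$. So $\pi$ never exits, and $U_S(x_0)\le v(x_0)<L+2\theta_{\min}$. The attempt accepts. Summing $n$ and Property 3 over the attempts gives the stated bounds. ∎

## 4 The Overheads Are Necessary

The following family shows that some overhead is unavoidable, even if only expansions are counted.

**Theorem 4** *Let $0<\varepsilon\le1/4$, $d=\lfloor\log_2(1/(2\varepsilon))\rfloor$ and $l\ge d$. There is a family of strictly $d$-sparse MDPs with $b=3$ and $p=1/2$ with the following property. Every deterministic planner that estimates $v_0^*$ within $\eta<\varepsilon/2$ on the whole family makes at least $2^dl$ expansions on some member with $N(\varepsilon)\le2l$. This is at least $2^{d-1}N(\varepsilon)\ge N(\varepsilon)/(8\varepsilon)$.*

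*Proof.* The start is the root of a depth-$d$ binary tree of fair coin actions. Each leaf begins a corridor of $l$ states leading to the goal. All these actions cost 1. The start also has an action to the goal with cost $d+l+2^{-d-1}$. Call this MDP $M_0$.

Obtain $M_t$ by raising the last cost in corridor $t$ to 2. In every member, let $h$ be the value function of $M_0$, and let $u=h+1$ off the goal. The optimal costs of $M_0$ and $M_t$ differ by $2^{-d-1}>2\eta$.

For $M_t$, define $v=h+1$ on corridor $t$. Define $v=h-\varepsilon$ at non-goal states off the path through that corridor. On the tree part of the path, use the Bellman equation. The coin action at the start then evaluates to
$$d+l+2^{-d}\big(1-(2^d-1)\varepsilon\big)\ge d+l+2^{-d-1}.$$
So $v$ is a certificate, and $N(\varepsilon)\le d+l\le 2l$.

On $M_0$, the planner must expand the last state of every corridor, since otherwise it gives the same answer on some $M_t$. Let $t$ be the corridor it finishes last. Its run on $M_t$ is identical up to that expansion, and so makes at least $2^dl$ expansions. ∎

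Since $N$ is nondecreasing in $\varepsilon$, the same family shows that the factor $2^d$ is needed in Theorem 3 when $p=1/2$ and $\Lambda\ge1/\varepsilon$.

## 5 Discussion

Sparse stochasticity is enough to recover a running time guarantee like that of A*. Against a slightly weakened heuristic, the overhead is polynomial in the number of stochastic events. Against essentially the same heuristic, with fair binary outcomes, it is $2^d$ up to lower-order factors.

The result has limits. The sparsity bound $d$ is a promise that the planner does not check. The benchmark $N(\varepsilon)$ can be much larger than $N(0)$. The exponents of $d$ and $1/\varepsilon$ in the running time are not shown to be optimal. The subpolynomial factor inherited from [6] makes the present algorithm a theoretical one. A practical router satisfying Lemma 1 would address that last point, since the rest of the planner uses only Dijkstra's algorithm and local price updates.
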